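\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title{A Short Proof of the Structural Characterization of Lyapunov-Type Exponential Stability Criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guo, Tie, and Quan determined when exponential decay of a Lyapunov function along an arbitrary curve forces exponential decay of the norm of that curve. Their conditions involve only the infimum and supremum of the function on each sphere, which are assumed positive and finite. We give a short, self-contained proof of their main theorem, with both forms of its conditions and no added hypothesis. The proof is a cycle of three implications of a few lines each. Its main step compares the initial and final logarithmic radii with one point to the right of both, so that expansion and contraction obey the same linear estimate. That estimate also gives the continuous-time characterization and the supremum of the decay rates that the discrete-time strict criterion can certify.
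\end{abstract}

\noindent\textbf{Key words.} comparison functions, exponential stability, Lyapunov methods, large-scale Lipschitz functions

\smallskip
\noindent\textbf{MSC codes.} 93D23, 93D30, 39A30, 34D20

\section{Introduction}

A Lyapunov argument for exponential stability has two stages. The dynamics supply an estimate
\[
V(x(t))\le e^{-\beta t}V(x(0)),
\]
and bounds \(\alpha_1(\norm{x})\le V(x)\le\alpha_2(\norm{x})\) are then used to turn it into
\[
\norm{x(t)}\le C\rho^t\norm{x(0)},\qquad 0<\rho<1.
\]
Guo, Tie, and Quan \cite{GTQ} call the second stage \emph{migration}. They characterize the pairs \((\alpha_1,\alpha_2)\) for which it is valid when nothing is known about the trajectory except the decay of \(V\). This note gives a simpler proof of that characterization.

Sufficient conditions are much older. The classical one asks that \(\alpha_1\) and \(\alpha_2\) be multiples of a common power; see Hahn \cite{Hahn}. Panteley and Lor\'ia \cite{PL} allowed monotone bounds linked by growth inequalities. A different line of work fixes the system and asks for the existence of a Lyapunov function certifying a given rate, as in Jagt and Peet \cite{JP}. In \cite{GTQ} the pair is prescribed, it need not be continuous or monotone, and the conditions are necessary as well as sufficient.

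The main result there is \cite[Theorem~3.8]{GTQ}, and the proof given there is the only earlier one we know. Its sufficiency part separates expansions from contractions, separates small times from large ones, and bounds the number of steps at which expansion is possible. Its necessity part argues with sequences and then tracks constants, each time according to the sign of the displacement. The second form of the conditions comes from a separate equivalence \cite[Proposition~3.5]{GTQ}.

Our starting point is that these case distinctions serve to handle an absolute value. In logarithmic coordinates a Lipschitz bound controls the drop of \(V\) by \(|d|\), where \(d\) is the displacement, whereas migration needs a bound that decreases linearly in \(d\). One of the conditions confines the relevant displacements to a half-line \(d\le a\). We therefore pass through a fixed point beyond the end of that half-line. The distance to this point is affine in \(d\), and the resulting inequality is already the conclusion. For necessity, we choose the test time from the displacement instead of from the drop, which again treats both signs at once.

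The note contains the following. (i) We prove \cite[Theorem~3.8]{GTQ} in full by one cycle of implications, with no auxiliary lemma (Theorem~\ref{thm:main}). (ii) We read the packaging equivalence and the supremal discrete-time rate off the same inequalities (Remarks~\ref{rem:pack} and~\ref{rem:rate}). (iii) We deduce the general criteria in discrete and continuous time (Corollaries~\ref{cor:disc} and~\ref{cor:cont}). The comparison with \cite{PL} and the envelope constructions in \cite{GTQ} are separate results and are not treated here.

The framework and the conditions are those of \cite{GTQ}, as are several small devices: curves that jump to the origin, the test at time one, the doubling of constants, and the exchange of two points to get a two-sided bound. An auxiliary point also appears in the proof of \cite[Proposition~3.5]{GTQ}, where it bounds increments over short intervals. What is new here is to place it beyond all relevant displacements, so that it proves sufficiency outright. No result from the literature is used in the proofs.

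Section~\ref{sec:prelim} sets up the criteria. Section~\ref{sec:disc} proves the main theorem, Section~\ref{sec:cont} treats continuous time, and Section~\ref{sec:concl} concludes.

\paragraph{Notation.} We write \(\N=\{0,1,\dots\}\) and \(\N^*=\N\setminus\{0\}\). The variable \(s\) is the logarithm of a radius and \(d\) is a change in \(s\), of either sign. The set \(\TT\) of times at which the conclusion is required is \(\N^*\), \((0,\infty)\), or \([\varepsilon,\infty)\) with \(\varepsilon>0\).

\section{Migration criteria: formulation and reduction}
\label{sec:prelim}

\subsection{The criteria}

Let \(V:\R^n\to[0,\infty)\) satisfy \(V(0)=0\), put
\[
\alpha_1(r)=\inf_{\norm{x}=r}V(x),\qquad \alpha_2(r)=\sup_{\norm{x}=r}V(x),
\]
and assume \(0<\alpha_1(r)\le\alpha_2(r)<\infty\) for \(r>0\). A \emph{trajectory} is any map \(\xi\) into \(\R^n\), defined on \(\N\) if \(\TT=\N^*\) and on \([0,\infty)\) otherwise. It is \emph{\(\beta\)-feasible} if \(V(\xi(t))\le e^{-\beta t}V(\xi(0))\) at all positive times, and \emph{strictly \(\beta\)-feasible} if all these inequalities are strict.

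\begin{definition}[Strict and general criteria]
For \(\beta>0\), the \emph{strict \(\beta\)-criterion} holds on \(\TT\) if there are \(C\ge1\) and \(\rho\in(0,1)\) such that every strictly \(\beta\)-feasible trajectory satisfies
\begin{equation}\label{eq:state}
\norm{\xi(t)}\le C\rho^t\norm{\xi(0)},\qquad t\in\TT.
\end{equation}
The \emph{general criterion} holds on \(\TT\) if, for each \(\beta>0\), such constants exist for the class of all \(\beta\)-feasible trajectories. The \emph{weakened continuous-time criterion} is the general criterion on \([\varepsilon,\infty)\) for every \(\varepsilon>0\).
\end{definition}

Since all feasible curves are admitted, necessity below refers to the criterion. A particular system may be exponentially stable even if the criterion fails for \(V\).

\subsection{Logarithmic form of the criteria}

A \emph{logarithmic comparison pair} is any pair of functions \(\chi_1,\chi_2:\R\to\R\) with \(\chi_1\le\chi_2\). The pair associated with \(V\) is \(\chi_i(s)=\ln\alpha_i(e^s)\). The \emph{displacement function} and the \emph{joint lower envelope} of a pair are
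\[
g(d,s)=\chi_1(s+d)-\chi_2(s),\qquad G(d)=\inf_{s\in\R}g(d,s).
\]

\begin{definition}[Logarithmic strict \(\beta\)-criterion]
A pair has property \(\mathrm P(\beta,\TT)\) if there are \(T\ge0\) and \(\eta>0\) such that
\begin{equation}\label{eq:P}
g(d,s)<-\beta t\quad\Longrightarrow\quad d\le T-\eta t
\qquad(d,s\in\R,\ t\in\TT).
\end{equation}
\end{definition}

This is \cite[Definition~2.11]{GTQ}. Its other form there,
\[
\sup\{u:\chi_1(u)<\chi_2(s)-\beta t\}\le s+T-\eta t,
\]
is \eqref{eq:P} with \(u=s+d\). The main theorem concerns property \(\mathrm P\) directly. The next lemma, essentially \cite[Theorem~2.7]{GTQ}, is needed only to translate back to trajectories.

\begin{lemma}[Reduction to the pair]\label{lem:red}
For \(V\) as above and its associated pair, the strict \(\beta\)-criterion holds on \(\TT\) if and only if \(\mathrm P(\beta,\TT)\) holds. The general criterion holds on \(\TT\) if and only if \(\mathrm P(\beta,\TT)\) holds for all \(\beta>0\).
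\end{lemma}

\begin{proof}
Fix \(t\in\TT\). By the definition of \(\alpha_1\) and \(\alpha_2\), we have \(g(d,s)<-\beta t\) exactly when \(V(x)<e^{-\beta t}V(x_0)\) for some \(x_0,x\) of norms \(e^s,e^{s+d}\). Such points are the values at times \(0,t\) of a strictly \(\beta\)-feasible trajectory, namely the one that is zero at all other times. Conversely, a strictly \(\beta\)-feasible trajectory has \(\xi(0)\ne0\), and it supplies such points unless \(\xi(t)=0\), in which case the bound at time \(t\) is trivial. With \(C=e^T\) and \(\rho=e^{-\eta}\), the bound \eqref{eq:state} reads \(d\le T-\eta t\). This proves the first assertion.

For the second, a strictly \(\beta\)-feasible trajectory is \(\beta\)-feasible, and a \(\beta\)-feasible trajectory is either identically zero or strictly \(\beta/2\)-feasible.
\end{proof}

\section{The criterion in discrete time}
\label{sec:disc}

\subsection{The strict \(\beta\)-criterion: conditions and proof}

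The following are Conditions 3.1--3.4 of \cite{GTQ}, under their original names.

\begin{condition}[Regularity package]\label{c:pack}
For some \(R,M>0\) and all \(d,s\in\R\), the inequality \(g(d,s)\le-R\) implies \(g(d,s)\ge-M|d|\).
\end{condition}

\begin{condition}[Joint lower bound at level \(\beta\)]\label{c:joint}
For some \(d_\beta>0\), one has \(G(d)\ge-\beta\) whenever \(d\ge d_\beta\).
\end{condition}

\begin{condition}[Bounded closeness]\label{c:close}
For some \(D>0\), one has \(|\chi_2-\chi_1|\le D\) on \(\R\).
\end{condition}

\begin{condition}[Large-scale Lipschitzness]\label{c:lip}
For some \(\Lambda,r_0>0\), one has \(|\chi_1(x)-\chi_1(y)|\le\Lambda|x-y|\) whenever \(|x-y|\ge r_0\).
\end{condition}

\begin{theorem}[Guo--Tie--Quan {\cite[Theorem~3.8]{GTQ}}]\label{thm:main}
For every logarithmic comparison pair and every \(\beta>0\), the following are equivalent:
\begin{enumerate}
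\item[\rm(a)] property \(\mathrm P(\beta,\N^*)\) holds;
\item[\rm(b)] Conditions~\ref{c:pack} and~\ref{c:joint} hold;
\item[\rm(c)] Conditions~\ref{c:close}, \ref{c:lip}, and~\ref{c:joint} hold.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Sufficiency, \textup{(c)}\(\Rightarrow\)\textup{(a)}.} Let \(a\ge0\) and \(d\le a\). The point \(z=s+a+r_0\) lies at least \(r_0\) to the right of both \(s\) and \(s+d\). Hence Conditions~\ref{c:close} and~\ref{c:lip} give
\begin{equation}\label{eq:key}
\begin{aligned}
-g(d,s)&=[\chi_2(s)-\chi_1(s)]+[\chi_1(s)-\chi_1(z)]+[\chi_1(z)-\chi_1(s+d)]\\
&\le D+2\Lambda(a+r_0)-\Lambda d.
\end{aligned}
\end{equation}
If \(g(d,s)<-\beta k\) with \(k\ge1\), then \(d<d_\beta\) by Condition~\ref{c:joint}. So \eqref{eq:key} applies with \(a=d_\beta\) and yields
\[
d<\frac D\Lambda+2(d_\beta+r_0)-\frac\beta\Lambda\,k,
\]
which is (a).

\emph{Necessity, \textup{(a)}\(\Rightarrow\)\textup{(b)}.} By \eqref{eq:P}, we have \(-g(d,s)\le\beta k\) for every \(k\in\N^*\) with \(\eta k>T-d\). For \(d\ge T+1\) we may take \(k=1\), which gives Condition~\ref{c:joint}. For any \(d\) we may take \(k=1+\lfloor(T+|d|)/\eta\rfloor\), which gives
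\begin{equation}\label{eq:affine}
-g(d,s)\le A+\frac\beta\eta|d|,\qquad A=\beta\Bigl(1+\frac T\eta\Bigr).
\end{equation}
When \(-g(d,s)\ge2A\), the term \(A\) is at most half the left side, so \(-g(d,s)\le(2\beta/\eta)|d|\). This is Condition~\ref{c:pack} with \(R=2A\) and \(M=2\beta/\eta\).

\emph{The working form, \textup{(b)}\(\Rightarrow\)\textup{(c)}.} Condition~\ref{c:pack} implies \(-g(d,s)\le\max\{R,M|d|\}\). Thus, for all \(x,y\in\R\),
\[
\chi_1(x)-\chi_1(y)\le\chi_2(x)-\chi_1(y)\le\max\{R,M|x-y|\}.
\]
Setting \(x=y\) gives Condition~\ref{c:close} with \(D=R\). Exchanging \(x\) and \(y\) gives Condition~\ref{c:lip} with \(\Lambda=M\) and \(r_0=R/M\).
\end{proof}

\begin{remark}[Packaging]\label{rem:pack}
Condition~\ref{c:pack} is equivalent to Conditions~\ref{c:close} and~\ref{c:lip} together, even without Condition~\ref{c:joint}. This is the equivalence in \cite[Proposition~3.5]{GTQ}. The last step above proves one direction. For the other, take \(a=\max\{d,0\}\) in \eqref{eq:key} to get \(-g(d,s)\le D+2\Lambda r_0+\Lambda|d|\), and double the constants as after \eqref{eq:affine}.
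\end{remark}

\begin{remark}[The supremal rate]\label{rem:rate}
Assume (a)--(c). The proof gives \(\eta=\beta/\Lambda\) for every \(\Lambda\) allowed in Condition~\ref{c:lip}. Since \(\Lambda=M\) is allowed, this includes the rate \(\beta/M\) of \cite[Remark~3.9]{GTQ}, with a different \(T\). Let \(\Lambda_*\) be the infimum of the allowed \(\Lambda\), with \(r_0\) free to vary. Then
\[
\sup\{\eta:\text{\eqref{eq:P} holds on \(\N^*\) for some \(T\ge0\)}\}=\beta/\Lambda_*,
\]
where \(\beta/0=\infty\). Indeed, if \(\eta\) belongs to this set, then \eqref{eq:affine} and \(\chi_1\le\chi_2\) give \(|\chi_1(x)-\chi_1(y)|\le A+(\beta/\eta)|x-y|\). So every \(\Lambda>\beta/\eta\) is allowed, with \(r_0=A/(\Lambda-\beta/\eta)\), and hence \(\Lambda_*\le\beta/\eta\).
\end{remark}

\subsection{The general criterion}

\begin{corollary}[{\cite[Theorem~3.11]{GTQ}}]\label{cor:disc}
For \(V\) as in Section~\ref{sec:prelim}, the general criterion holds on \(\N^*\) if and only if the associated pair satisfies Condition~\ref{c:pack} (equivalently, Conditions~\ref{c:close} and~\ref{c:lip}) and \(\liminf_{d\to+\infty}G(d)\ge0\).
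\end{corollary}

\begin{proof}
The last inequality says that Condition~\ref{c:joint} holds for every \(\beta>0\). Apply Lemma~\ref{lem:red}, Theorem~\ref{thm:main}, and Remark~\ref{rem:pack}.
\end{proof}

\section{The criterion in continuous time}
\label{sec:cont}

Estimate \eqref{eq:key} does not involve time, so it can be used again as it stands. Only the level of the joint lower bound changes.

\begin{theorem}[Continuous-time strict \(\beta\)-criterion]\label{thm:cont}
Let \(\beta>0\), let \(\TT\) be \((0,\infty)\) or \([\varepsilon,\infty)\), and put \(\tau=\inf\TT\). A logarithmic comparison pair has property \(\mathrm P(\beta,\TT)\) if and only if it satisfies Condition~\ref{c:pack} and \(G(d)\ge-\beta\tau\) for all sufficiently large \(d\).
\end{theorem}

\begin{proof}
For sufficiency, Conditions~\ref{c:close} and~\ref{c:lip} hold by Remark~\ref{rem:pack}. Choose \(a\ge0\) with \(G(d)\ge-\beta\tau\) for \(d>a\). If \(g(d,s)<-\beta t\) with \(t\in\TT\), then \(d\le a\), and \eqref{eq:key} gives \(d<D/\Lambda+2(a+r_0)-(\beta/\Lambda)t\).

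For necessity, let \(d\ge T\). Then \eqref{eq:P} gives \(G(d)\ge-\beta t\) for every \(t\in\TT\), so \(G(d)\ge-\beta\tau\). Next fix \(w\in\TT\). Restricting \eqref{eq:P} to the times \(w,2w,\dots\) gives \(\mathrm P(\beta w,\N^*)\), and Condition~\ref{c:pack} follows from Theorem~\ref{thm:main}.
\end{proof}

\begin{corollary}[{\cite[Theorem~4.2 and Corollary~3.12]{GTQ}}]\label{cor:cont}
For \(V\) as in Section~\ref{sec:prelim}, the general criterion holds on \((0,\infty)\) if and only if the associated pair satisfies Condition~\ref{c:pack} (equivalently, Conditions~\ref{c:close} and~\ref{c:lip}) and \(G(d)\ge0\) for all sufficiently large \(d\). The weakened continuous-time criterion holds if and only if the conditions of Corollary~\ref{cor:disc} hold.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:red}, it suffices to apply Theorem~\ref{thm:cont} for all \(\beta>0\). In the first case the level \(-\beta\tau\) is always zero. In the second it runs through all negative numbers.
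\end{proof}

\section{Conclusions}
\label{sec:concl}

The characterization of Guo, Tie, and Quan rests on two elementary inequalities. The joint lower bound confines the relevant displacements to a half-line, on which \eqref{eq:key} gives exponential decay. In the other direction, one test time for each displacement gives \eqref{eq:affine}, and with it the regularity package. The time domain enters only through the level \(-\beta\inf\TT\) of the joint lower bound.

\end{document}
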